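# How Many Components Does Direct Effect Analysis Need? The Information Lost by Orthogonal Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Effect Analysis summarises the effect of a treatment on a multivariate response by the leading solution of a generalised eigenvalue problem, and extracts further components by orthogonal deflation. For an effect of rank one, the first component retains all the Fisher information about the intervention. We ask how many components are needed when the effect has rank $q\ge2$. We show that the components are exactly one-dimensional readings of a $q$-dimensional Brownian motion started at the intervention. Three dimension-free guarantees follow. First, the information lost after $k$ components never exceeds the signal-to-noise ratio of component $k+1$. Second, these ratios obey a Chebyshev bound that is attained at every multiple of $q$. Third, if the noise covariance has condition number at most $\kappa$, the worst-case number of components needed for a relative loss $\varepsilon\le1/2$ is
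$$\big(1+O(\kappa^{-1/3})\big)\,\frac{q-1}{2}\,\sqrt\kappa\;\operatorname{arcosh}\big(\varepsilon^{-1/2}\big).$$
The results apply equally to the Foley–Sammon transform of discriminant analysis.

## 1 Introduction

A low-dimensional representation of a response is useful for causal analysis if interventions remain as easy to tell apart after the reduction as before it. Durand, Varando and Camps-Valls (2025) introduced Direct Effect Analysis (DEA) with this aim. Their method projects the response on the direction that maximises a conditional independence statistic. When the treatment acts through a scalar bottleneck, they show that a suitable statistic yields the projection of maximal Fisher information.

Many treatments act through several channels at once, as when greenhouse gases and aerosols leave different patterns in a temperature field. For this case, Algorithm 1 of Durand et al. removes the learned direction from the response by orthogonal projection and repeats the maximisation. Their optimality results concern only the first component. This leaves a basic question: *how much information about the intervention do the first $k$ components retain?*

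Principal component analysis suggests that $q$ components should suffice for an effect of rank $q$. They do not, because the deflation is Euclidean whereas the criterion uses the geometry of the noise. The algorithm can spend almost all of its steps on noisy copies of its first component.

We describe every possible output of the algorithm (Proposition 4.1) and show that its next score certifies the current information loss (Proposition 4.3). We then bound the decay of the scores sharply (Proposition 4.4) and determine the worst-case number of components, including the leading constant (Theorem 4.5).

## 2 Preliminary

Let $X$ be a treatment, $Z$ a conditioning set and $Y\in\mathbb R^d$ a response. We use the rank-$q$ version of the structural causal model of Durand et al.,
$$Y:=B\phi(X)+\psi(Z)+N_y,\qquad N_y\sim\mathcal N(0,\Sigma).$$
Here $B\in\mathbb R^{d\times q}$ has rank $q$, $\Sigma\succ0$, and $N_y$ is independent of $(X,Z)$. We assume that $\mathbb E[\operatorname{Cov}(\phi(X)\mid Z)]$ is nonsingular and normalise it to the identity. The residual covariances of $Y$ given $Z$ and given $(X,Z)$ then differ by $M=BB^\top$.

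The DEA statistics $T_F$ and $T_D$ both have the form $w^\top Mw/w^\top Nw$, where $N$ is a noise covariance. For $T_F$ it is $\Sigma$, and for $T_D$ it is $\Sigma+\operatorname{Cov}\psi(Z)$. Up to a fixed shift, we take the response under $do(X=x)$ to be
$$Y^x\sim\mathcal N(B\phi(x),N).\tag{1}$$
For $T_F$ this holds when $Z$ is held fixed. For $T_D$ it holds when $\psi(Z)$ is Gaussian and unaffected by the intervention.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm.

### 2.1 Introductory example

Let $q=2$, let $E_1,E_2,E_3$ be independent standard normal variables, and set
$$Y_1^x=\phi_1(x)+E_1,\qquad Y_2^x=Y_1^x+E_2,\qquad Y_3^x=\phi_2(x)+\sqrt3\,E_3.$$
Deflation returns the three coordinates in this order, with signal-to-noise ratios $1$, $1/2$ and $1/3$. The second component looks informative, but it is only the first plus independent noise. The two-dimensional representation therefore misses $\phi_2$ entirely.

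Two features of this example turn out to be general. Noise accumulates along the components as it does along a Brownian path. Also, the information lost after two components, here $1/3$, is no larger than the third ratio.

### 2.2 Related work

**Orthogonal discriminant vectors:** With class labels in place of interventions, the deflation is the transform of Foley and Sammon (1975). It was extended to several classes by Okada and Tomita (1985) and Duchene and Leclercq (1988), and revisited by Liu, Cai and Niranjan (2023). Its $k$-th Fisher ratio is at least the $k$-th generalised eigenvalue, but correlation between its features can harm classification (Hamamoto et al., 1993; Xu et al., 2003). Such correlation motivated the uncorrelated transform of Jin et al. (2001). We determine the correlation exactly. We know of no earlier dimension-free bound on the information that the transform loses.

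**Joint optimisation:** The $q$ leading generalised eigenvectors span the range of $N^{-1}B$ and lose nothing, a classical fact of discriminant analysis (see Loog, 2007). Cunningham and Ghahramani (2015) and Keith-Norambuena and Bekios-Calfa (2026) study Fisher criteria optimised over a whole orthonormal frame. Our question concerns the sequential procedure.

**Krylov methods:** For $q=1$, the successive ratios are the squared energy errors of conjugate gradients (Hestenes and Stiefel, 1952) applied to $N^{-1}v=N^{-1}B$. The rank-one case of Proposition 4.4 is therefore the classical Chebyshev bound, whose sharpness is known (Greenbaum, 1979). Corollary 4.2(i) likewise reflects the known freedom of Krylov convergence curves (see also Greenbaum et al., 1996). For $q\ge2$, deflation adds one adaptively chosen residual at a time, in the spirit of Robbé and Sadkane (2006). The resulting space need not contain even the first block $N^{-1}B$ of the block Krylov space, so the polynomial bounds of O'Leary (1980) do not apply.

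**Tools:** Our proofs use Kalman's (1960) recursion, a variant of Halmos's (1950) unitary dilation, and a matrix phase of Prüfer type from oscillation theory (Atkinson, 1964). The extremal examples are inverses of Jacobi matrices, as in Gantmacher and Krein (2002).

## 3 Learning Framework

After $k-1$ steps, DEA replaces $Y$ by $(I-\sum_{j<k}w_jw_j^\top)Y$. The deflated criterion depends only on the part of $w$ orthogonal to the earlier directions, and we take that part as the next direction:
$$w_k\in\operatorname*{arg\,max}_{\|w\|=1,\ w\perp w_1,\dots,w_{k-1}}\frac{w^\top Mw}{w^\top Nw}.\tag{2}$$
Adding a ridge term $\delta I$ to the deflated noise covariance, as Durand et al. do, gives the same procedure with $N+\delta I$.

We call the maximum in (2) the *score* $\mu_k$. Ties may be broken arbitrarily, and any resulting basis $w_1,\dots,w_d$ is a *run*. The scores are non-increasing, and we let $m$ be the number of positive ones.

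With $W_k=[w_1,\dots,w_k]$, the Fisher information of $W_k^\top Y^x$ about $\phi(x)$ and the *information loss* are
$$\mathcal I_k=B^\top W_k(W_k^\top NW_k)^{-1}W_k^\top B,\qquad L_k=\mathcal I_d-\mathcal I_k.$$
The full information is $\mathcal I_d=B^\top N^{-1}B$, whose norm is $\mu_1$. The matrices $L_k$ are positive semidefinite and non-increasing in $k$. For $k\ge d$ we set $L_k=0$ and $\mu_{k+1}=0$.

The loss has a direct meaning. Projection on $W_k$ reduces the Kullback–Leibler divergence between $do(X=x)$ and $do(X=x')$ by exactly
$$\tfrac12(\phi(x)-\phi(x'))^\top L_k\,(\phi(x)-\phi(x')).$$

Gaussianity serves only for interpretation. Our inequalities hold for any $M\succeq0$ of rank $q$ and any $N\succ0$, including least-squares estimates with these properties.

## 4 Theoretical guarantees

Proofs are given in the Supplementary Material.

### 4.1 Structure of the components

For $j\le m$, define
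$$s_j=1/\mu_j,\qquad h_j=\|B^\top w_j\|,\qquad a_j=B^\top w_j/h_j.$$
Let $A_k$ have rows $a_1^\top,\dots,a_k^\top$, let $H_k=\operatorname{diag}(h_1,\dots,h_k)$, and let
$$K_k=\big(\min(s_i,s_j)\,a_i^\top a_j\big)_{i,j\le k}.$$

**Proposition 4.1 (Brownian representation).** *For every run and every $k\le m$,*
$$W_k^\top B=H_kA_k,\qquad W_k^\top NW_k=H_kK_kH_k.\tag{3}$$
*Thus, if $\xi$ is a standard Brownian motion in $\mathbb R^q$ started at $\phi(x)$,*
$$\big(w_j^\top Y^x/h_j\big)_{j\le m}\ \overset{d}{=}\ \big(a_j^\top\xi(s_j)\big)_{j\le m}.$$
*The remaining components are independent of these, and their law does not depend on $x$.*

*Conversely, take any times $0<s_1\le\dots\le s_d$, weights $h_j>0$ and unit vectors $a_j$ spanning $\mathbb R^q$, with $K_d$ nonsingular. For $B=H_dA_d$ and $N=H_dK_dH_d$, the coordinate basis is a run with scores $1/s_j$. If the times are distinct, $K_d$ is automatically nonsingular and the run is unique up to signs.*

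Each step reads one coordinate of a path that is drifting away from the quantity of interest. Nothing prevents the algorithm from reading the same coordinate repeatedly.

**Corollary 4.2 (Unrestricted noise).**

*(i) For $q=1$, every sequence $\mu_1>\dots>\mu_d>0$ occurs as the scores, although $L_1=0$.*

*(ii) For $2\le q\le d$ and $\delta>0$, there is a model in which $\mathcal I_{d-q+1}=\mathcal I_1$ has rank one, while $\mathcal I_d\succeq(1-\delta)\mu_1I$.*

In particular, several large scores are not evidence of several causal channels.

### 4.2 Certifying the information loss

Discarded coordinates can be valuable even when they carry no signal, because they help to cancel noise. For example, take $q=1$, keep the direction $B$ and discard its orthogonal complement. Every discarded direction has score zero, yet information is lost unless $B$ is an eigenvector of $N$. Deflation never suffers from this effect.

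**Proposition 4.3 (The next score bounds the loss).** *For every $N\succ0$, every run and every $k\ge1$,*
$$L_k\preceq\mu_{k+1}I.$$

The introductory example shows that the constant is optimal. Stopping as soon as $\mu_{k+1}\le\varepsilon\mu_1$ therefore guarantees a relative loss of at most $\varepsilon$, with no knowledge of $q$ or of the spectrum of $N$.

### 4.3 The number of components

From now on, suppose that $\alpha I\preceq N\preceq\beta I$ with $\alpha>0$ and $\beta/\alpha=\kappa>1$. Set
$$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad\cosh\theta=\frac{\kappa+1}{\kappa-1},\qquad\frac{\sqrt{\kappa-1}}2\le\frac1\theta\le\frac{\sqrt\kappa}2.$$
For $0<\varepsilon<1$, set $\zeta=\operatorname{arcosh}(\varepsilon^{-1/2})$. For small $\varepsilon$ this is close to $\frac12\log(4/\varepsilon)$.

**Proposition 4.4 (Sharp decay of the scores).** *For every run and every $k\ge q$,*
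$$\mu_k\le\frac{\mu_1}{\cosh^2\big((k/q-1)\,\theta\big)}.$$
*For every $q$, every $\kappa$ and every multiple $k$ of $q$, equality holds in some model.*

The stopping rule above therefore keeps at most $\lceil q\zeta/\theta\rceil+q-1$ components. The loss itself falls faster than this certificate, with $q-1$ in place of $q$.

Let $k^\star(q,\kappa,\varepsilon)$ be the least $k$ for which $\|L_k\|\le\varepsilon\mu_1$ holds in every dimension, for every $B$ of rank $q$, every $N$ of condition number at most $\kappa$, and every run.

**Theorem 4.5 (Worst-case number of components).** *For $q\ge2$, $\kappa>1$ and $0<\varepsilon<1$,*
$$(q-1)\Big\lceil\frac\zeta\theta\Big\rceil+1\ \le\ k^\star\ \le\ q+1+\frac\zeta2\Big((q-1)\sqrt\kappa+q+\frac32\kappa^{1/6}\Big).$$
*In particular, uniformly over $q\ge2$ and $\varepsilon\le1/2$,*
$$k^\star=\big(1+O(\kappa^{-1/3})\big)\,\frac{q-1}2\,\sqrt\kappa\;\operatorname{arcosh}\big(\varepsilon^{-1/2}\big).$$

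In the lower bound, $q-1$ channels supply noisy copies of themselves while the last channel remains unread. The upper bound shows that no other configuration is substantially worse. Its proof finds a moving direction in $\mathbb R^q$ that is orthogonal to every reading taken so far, and shows that a large loss limits how fast this direction can turn.

## 5 Worked examples

The figures in this section come from the formulas above, not from simulation.

**Size of the worst case.** For a relative loss of one per cent, Theorem 4.5 gives the following ranges. In each row, $q$ generalised eigenvectors would lose nothing.

| $q$ | $\kappa$ | Lower bound on $k^\star$ | Upper bound on $k^\star$ |
|---|---|---|---|
| 2 | $10^2$ | 16 | 25 |
| 3 | $10^4$ | 301 | 318 |
| 10 | $10^4$ | 1351 | 1383 |

**Rapidly decaying noise.** Durand et al. observe that decaying noise eigenvalues favour the first component, and one of their simulation settings has condition number $d^2$. At that condition number, later components can behave badly. Take $q=2$, $\kappa=d^2$ and $r=d-2$ in the construction of Section A.5. Since $r\theta<2$, we obtain a $d$-dimensional model with
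$$\|L_{d-1}\|=\mu_1/\cosh^22>0.07\,\mu_1.$$
Keeping all components but one still loses seven per cent of the leading information.

## 6 Conclusion

Orthogonal deflation samples a Brownian motion started at the intervention. Its next score always bounds the information it has lost, and it needs about $\frac14(q-1)\sqrt\kappa\log(4/\varepsilon)$ components in the worst case. When the goal is a small sufficient representation, one should instead orthonormalise the $q$ leading generalised eigenvectors. When individually optimal orthogonal patterns are wanted, Proposition 4.3 says when to stop.

We have not determined $k^\star$ exactly at fixed $\kappa$, and we have not studied the sampling error of the estimated components.

# Supplementary Material

## A Proofs

### A.1 Auxiliary lemmas

The first lemma replaces the usual argument with Chebyshev polynomials. It relies on two standard inequalities (Horn and Johnson, 1991, Section 3.3). Write $p_j(\Gamma)$ for the product of the $j$ largest singular values of a square matrix $\Gamma$. Weyl's inequality says that the product of the $j$ largest eigenvalue moduli is at most $p_j(\Gamma)$. Horn's inequality says that $p_j(\Gamma_1\Gamma_2)\le p_j(\Gamma_1)p_j(\Gamma_2)$.

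**Lemma A.1 (Nilpotent compression).** *Let $T$ be a symmetric $n\times n$ matrix with $k$ eigenvalues in $[\alpha,\beta]$ and the others zero. Let $\Pi=\Pi^2$ have rank $q<n$, and put $Q=I-\Pi$ and $J=Q-\Pi$. If $QTQ$ is nilpotent, then the product of those singular values of $J$ that exceed $1$ is at least $e^{(k-q)\theta}$.*

*Proof.* Let $C=(\cosh\theta)I-2T/(\beta-\alpha)$. It has $k$ eigenvalues in $[-1,1]$ and $n-k$ equal to $\cosh\theta$. Define the complex matrix $D=(C^2-I)^{1/2}$ by spectral calculus, and set
$$V=\begin{pmatrix}C&D\\D&C\end{pmatrix},\qquad\Gamma=V\begin{pmatrix}J&0\\0&I\end{pmatrix}.$$
The matrix $V$ is unitarily equivalent to the normal matrix $(C+D)\oplus(C-D)$. Its singular values are therefore $e^\theta$ and $e^{-\theta}$, each $n-k$ times, and otherwise $1$.

Since $D$ commutes with $C$,
$$\begin{aligned}\det(\lambda I-\Gamma)&=\det\big((\lambda I-C)(\lambda I-CJ)-D^2J\big)\\&=\det\big((\lambda^2-1)\Pi+((\lambda^2+1)I-2\lambda C)Q\big).\end{aligned}$$
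The last matrix is block triangular with respect to $\operatorname{ran}\Pi\oplus\operatorname{ran}Q$. On $\operatorname{ran}Q$, the operator $QCQ$ is $(\cosh\theta)I$ plus a nilpotent operator. Hence
$$\det(\lambda I-\Gamma)=(\lambda^2-1)^q\,(\lambda^2-2\lambda\cosh\theta+1)^{n-q}.$$
So $e^\theta$ is an eigenvalue of $\Gamma$ of multiplicity $n-q$. The two inequalities give
$$e^{(n-q)\theta}\le p_{n-q}(V)\,p_{n-q}(J)\le e^{(n-k)\theta}\,p_{n-q}(J).$$
Finally, $p_{n-q}(J)$ is at most the product in the statement. ∎

The next lemma provides a bounded potential for counting steps. Let
$$g(t)=t\quad(|t|\le1),\qquad g(t)=2\operatorname{sgn}t-1/t\quad(|t|>1).$$
Then $g$ is $C^1$, with $|g|\le2$, $0<g'\le1$ and $|tg'(t)|\le1$. Moreover, $g(t)+g(1/t)=2\operatorname{sgn}t$ for $t\ne0$. For a symmetric $q\times q$ matrix $R$, put $\Phi(R)=\operatorname{tr}g(R)$, so that $|\Phi|\le2q$.

**Lemma A.2 (Potential).**

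*(a) Let $\sigma>0$, suppose that $v^\top Rv>\sigma$, and put $R^+=R-Rvv^\top R/(v^\top Rv-\sigma)$. Then*
$$\Phi(R)-\Phi(R^+)\ge4-\|v\|^2/\sigma.$$

*(b) Let $R(s)=F(s)(sI-E)F(s)^\top$, where $E$ is constant and symmetric and $F$ is $C^1$ and invertible. With $\Omega=F'F^{-1}$,*
$$\frac{d}{ds}\Phi(R(s))\le\|F\|_F^2+\|\Omega+\Omega^\top\|_*.$$

*Proof.* (a) By continuity we may assume that $R$ is invertible. Then
$$(R^+)^{-1}=R^{-1}-\frac{vv^\top}{\sigma},\qquad\frac{\det R^+}{\det R}=\frac{-\sigma}{v^\top Rv-\sigma}<0.$$
As $R-R^+$ is positive semidefinite of rank one, $R^+$ has exactly one more negative eigenvalue than $R$. The identity for $g(t)+g(1/t)$ gives
$$\Phi(R)-\Phi(R^+)=4-\big[\Phi(R^{-1})-\Phi(R^{-1}-vv^\top/\sigma)\big].$$
Subtracting $vv^\top/\sigma$ raises none of the ordered eigenvalues, and lowers their sum by $\|v\|^2/\sigma$. Since $g'\le1$, the bracket is at most $\|v\|^2/\sigma$.

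(b) We have $R'=FF^\top+\Omega R+R\Omega^\top$. Thus
$$\frac d{ds}\Phi(R)=\operatorname{tr}\big(g'(R)FF^\top\big)+\operatorname{tr}\big(Rg'(R)(\Omega+\Omega^\top)\big),$$
and both $g'(R)$ and $Rg'(R)$ have norm at most one. ∎

**Lemma A.3 (Extremal chain).** *Let $r\ge0$ be an integer. Put $\pi_0=\pi_r=1/2$ and $\pi_j=1$ for $0<j<r$. For $0\le j\le r$, put*
$$\bar s_j=\frac{\cosh(j\theta)}{\cosh((r-j)\theta)},\qquad\bar h_j=\sqrt{\pi_j}\,\cosh((r-j)\theta).$$
*The times $\bar s_j$ are strictly increasing, with $\bar s_r/\bar s_0=\cosh^2(r\theta)$. The matrix $\bar N=(\bar h_i\bar h_j\min(\bar s_i,\bar s_j))_{i,j}$ is positive definite with condition number at most $\kappa$.*

*Proof.* Only the last claim needs proof, and only for $r\ge1$. With $\pi=\operatorname{diag}(\pi_j)$, we have $\bar N=\pi^{1/2}U\pi^{1/2}$, where $U$ is symmetric and
$$U_{ij}=\cosh(i\theta)\cosh((r-j)\theta)\qquad(i\le j).$$
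Let $P$ be the transition matrix of the simple random walk on $\{0,\dots,r\}$ with $P_{01}=P_{r,r-1}=1$. The addition formulas for $\cosh$ give
$$\big((\cosh\theta)I-P\big)\,U\pi=\tfrac12\sinh\theta\,\sinh(r\theta)\,I.$$
So $\bar N$ is similar to a positive multiple of $((\cosh\theta)I-P)^{-1}$. The walk is reversible, so the spectrum of $P$ lies in $[-1,1]$. The condition number is therefore at most $(\cosh\theta+1)/(\cosh\theta-1)=\kappa$. ∎

### A.2 Brownian representation

*Proof of Proposition 4.1.* The vector $w_j$ maximises the quotient on the span of $w_j,\dots,w_d$. Stationarity gives $w_i^\top(M-\mu_jN)w_j=0$ for $i\ge j$. For $j\le m$, this reads
$$w_i^\top Nw_j=s_j\,(B^\top w_i)^\top(B^\top w_j)\qquad(i\ge j).\tag{4}$$
Since the times are non-decreasing, (3) follows. The two Gaussian vectors in the statement then have the same mean and covariance.

For $i>m$ we have $B^\top w_i=0$, and (4) gives $w_i^\top Nw_j=0$ for all $j\le m$. This proves the claim about the remaining components. In particular,
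$$\mathcal I_k=A_k^\top K_k^{-1}A_k\quad(k\le m),\qquad\mathcal I_m=\mathcal I_d.$$

For the converse, let $c\in\mathbb R^d$ be supported on the indices $j\ge k$. Then
$$c^\top K_dc=s_k\|A_d^\top c\|^2+\int_{s_k}^\infty\Big\|\sum_{j:\,s_j>s}c_ja_j\Big\|^2ds.$$
Taking $c=H_dw$ shows that the quotient is at most $1/s_k$ on the span of the coordinates $j\ge k$, with equality at the $k$-th coordinate vector.

If the times are distinct, the integral vanishes only when $c_j=0$ for all $j>k$, as one sees from the largest index with $c_j\ne0$. This gives uniqueness, and for $k=1$ it gives nonsingularity. ∎

*Proof of Corollary 4.2.* For (i), take $a_j=1$ and $s_j=1/\mu_j$. For (ii), take distinct times in $[1,1+\delta]$ with $s_1=1$. Let the first $d-q+1$ directions equal the coordinate vector $e_1$, and let the remaining ones be $e_2,\dots,e_q$.

In both cases, a repeated reading equals the first reading plus an independent increment whose law does not involve $x$. It therefore adds no information. In (ii), $\mathcal I_d$ is diagonal with entries at least $1/(1+\delta)$. ∎

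### A.3 The next score bounds the loss

*Proof of Proposition 4.3.* We may assume that $k<m$. Fix a unit vector $e\in\mathbb R^q$ with $\ell:=e^\top L_ke>0$, and put $b=s_{k+1}$. We must show that $\ell\le1/b$.

Let $c^{(j)}=K_j^{-1}A_je$, padded with zeros to length $m$, and let $c=c^{(m)}-c^{(k)}$. Consider the piecewise linear path
$$u(s)=\sum_{j\le m}c_j\min(s,s_j)\,a_j.$$
For $j\le k$, we have
$$a_j^\top u(s_j)=(K_mc)_j=0.\tag{5}$$
It follows that $c^\top K_mc=c^{(m)\top}K_mc=e^\top A_m^\top c=\ell$. Since $\int_0^\infty\|u'\|^2=c^\top K_mc$ and $u'(0)=A_m^\top c$, we obtain
$$\int_0^\infty\|u'\|^2=\ell,\qquad\|u'(0)\|\ge\ell.\tag{6}$$

Inside $(0,b)$, the derivative $u'$ jumps only at times $s_j$ with $j\le k$. Each jump is a combination of the directions read at that time, so by (5) it is orthogonal to $u$. Hence $u^\top u'$ is continuous on $[0,b)$, where it equals $\int_0^s\|u'\|^2$.

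Thus $\rho=\|u\|$ is positive on $(0,b]$ and is $C^1$ on $[0,b]$, with one-sided derivatives at the endpoints. Put $\nu=u/\rho$, which is constant on $(0,s_1]$, and put $\omega=\|\nu'\|$. Then
$$\rho(s)\rho'(s)=\int_0^s\|u'\|^2,\qquad\|u'\|^2=\rho'^2+\omega^2\rho^2.\tag{7}$$
Differentiating between the jump times gives $\rho''=\omega^2\rho\ge0$. Therefore, on $(0,b)$,
$$\|u'\|\ge\rho'\ge\rho'(0)=\|u'(0)\|\ge\ell.$$
By (6), $\ell\ge b\ell^2$. ∎

### A.4 Decay of the scores

*Proof of Proposition 4.4.* We may assume that $q<k\le m$. Then $s_k>s_1$, since otherwise the nonsingular matrix $K_k$ would have rank at most $q$. Define $z>0$ by $\cosh^2z=s_k/s_1$.

Let $\mathcal H$ be the space of functions $(0,s_k]\to\mathbb R^q$ that are constant on each interval cut out by $s_1,\dots,s_k$, with the $L^2$ inner product. Put
$$\eta_j=h_j\mathbf 1_{(0,s_j]}\,a_j,\tag{8}$$
and let $G:\mathbb R^k\to\mathcal H$ have columns $\eta_j$. By (3), $G^*G=W_k^\top NW_k$. As $W_k$ has orthonormal columns, $T=GG^*$ has $k$ eigenvalues in $[\alpha,\beta]$ and the others zero.

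Define an idempotent of rank $q$ by
$$\Pi\eta=\frac1{s_1}\,\mathbf 1_{(0,s_1]}\int_0^{s_k}\eta,$$
and let $Q=I-\Pi$. Then
$$\langle\eta_i,Q\eta_j\rangle=h_ih_j\big(\min(s_i,s_j)-s_j\big)\,a_i^\top a_j,$$
which vanishes for $i\ge j$. So $G^*QG$ is strictly triangular, and
$$(QTQ)^{k+1}=QG\,(G^*QG)^k\,G^*Q=0.$$

It remains to find the singular values of $J=I-2\Pi$. For each $i\le q$, consider the plane spanned by $\mathbf 1_{(0,s_1]}e_i$ and $\mathbf 1_{(s_1,s_k]}e_i$. In the corresponding orthonormal basis, $J$ acts on this plane as
$$\begin{pmatrix}-1&-2\sinh z\\0&1\end{pmatrix},$$
whose singular values are $e^{\pm z}$. On the orthogonal complement of these $q$ planes, $J$ is the identity. Lemma A.1 now gives $qz\ge(k-q)\theta$, which is the claimed bound.

For equality when $k=(r+1)q$, take $q$ copies of the chain of Lemma A.3. Give the $i$-th copy the direction $e_i$, and list all readings in order of time. Up to a permutation, the resulting $N$ is a direct sum of copies of $\bar N$, so its condition number is at most $\kappa$. By Proposition 4.1, $\mu_1/\mu_k=\cosh^2(r\theta)$. ∎

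### A.5 The number of components

*Proof of Theorem 4.5, lower bound.* Let $r=\lceil\zeta/\theta\rceil-1$, so that $\cosh^2(r\theta)<1/\varepsilon$. Take $q-1$ copies of the chain of Lemma A.3, with directions $e_1,\dots,e_{q-1}$. Add one reading in direction $e_q$, at a time $s_*$ with $\bar s_r<s_*<\bar s_0/\varepsilon$. Choose its weight $h_*$ so that $h_*^2s_*$ is an eigenvalue of $\bar N$.

The resulting $N$ has condition number at most $\kappa$. By Proposition 4.1, the added reading comes last. For $k=(q-1)(r+1)$, we therefore have
$$e_q^\top L_ke_q=1/s_*>\varepsilon\mu_1,$$
so $k^\star\ge(q-1)\lceil\zeta/\theta\rceil+1$.

*Upper bound.* Suppose that $\|L_k\|>\varepsilon\mu_1$. We show that
$$4k\le4q+\big(2(q-1)\sqrt\kappa+2q+3\kappa^{1/6}\big)\zeta,\tag{9}$$
which implies the stated bound. We may assume that $k>q$. Let $e$ be a leading unit eigenvector of $L_k$, and keep the notation $\ell,b,u,\rho,\nu,\omega$ of Section A.3. Then $s_1\ell>\varepsilon$, and $b>s_1$ as in Section A.4. By (5), $a_j\perp\nu(s_j)$ for all $j\le k$.

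**Step 1: a weight function.** We construct a continuous, piecewise $C^1$ function $f$ on $[0,b]$, positive except for $f(0)=0$, such that
$$\int_0^b\big(f'^2+\omega^2f^2\big)\le\zeta,\qquad\int_{s_1}^bf^{-2}\le\zeta.\tag{10}$$

Introduce the decreasing change of variable
$$t(s)=\frac1{\rho(b)\rho'(b)}+\int_s^b\rho^{-2},\qquad t_0=t(b),\quad t_1=t(s_1).$$
By (6) and (7), $1/t_0\le\ell$. Also by (7),
$$\Big(\frac1{\rho\rho'}\Big)'=-\frac{\|u'\|^2}{(\rho\rho')^2}\le-\frac1{\rho^2},$$
so $t\le1/(\rho\rho')$ on $(0,b]$. In particular, $t_1\le1/(s_1\ell^2)$. Hence $t_1/t_0\le1/(s_1\ell)<1/\varepsilon$.

Put $\Delta=t_1-t_0$ and $\lambda=\sqrt{t_1\Delta}$. Define a positive function $\chi$ on $[t_0,\infty)$ by
$$\chi(t)^2=\lambda-(t_1-t)_+^2/\lambda.$$
Then $\chi(t_0)^2=t_0\Delta/\lambda$, and $\dot\chi^2=\chi^{-2}-1/\lambda$ on $[t_0,t_1]$. Therefore
$$\frac{\chi(t_0)^2}{t_0}+\int_{t_0}^{t_1}\dot\chi^2\,dt=\int_{t_0}^{t_1}\chi^{-2}\,dt=\operatorname{artanh}\frac\Delta\lambda=\operatorname{arcosh}\sqrt{\frac{t_1}{t_0}}\le\zeta.\tag{11}$$

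Let $\bar\chi(s)=\chi(t(s))$, which is constant on $(0,s_1]$, and let $f=\rho\bar\chi$. By (7),
$$f'^2+\omega^2f^2=\rho^2\bar\chi'^2+(\rho\rho'\bar\chi^2)'.$$
Since $dt=-\rho^{-2}ds$, the two integrals in (10) equal the first two expressions in (11). This proves (10).

**Step 2: the upper spectral bound limits the weights.** The functions $\eta_1,\dots,\eta_k$ of (8) have Gram matrix at most $\beta I$. For every Lipschitz $v:[0,b]\to\mathbb R^q$ with $v(0)=0$, it follows that
$$\sum_{j\le k}h_j^2\big(a_j^\top v(s_j)\big)^2=\sum_{j\le k}\langle\eta_j,v'\rangle^2\le\beta\int_0^b\|v'\|^2.\tag{12}$$

Complete $\nu$ to an orthogonal matrix $O(s)=[\nu_1,\dots,\nu_{q-1},\nu]$ by solving $O'=(\nu'\nu^\top-\nu\nu'^\top)O$. Then $\nu_i'=-\omega_i\nu$, where $\omega_i=\nu_i^\top\nu'$ and $\sum_i\omega_i^2=\omega^2$.

Apply (12) to $v=f\nu_i$ and sum over $i<q$. Since $a_j$ is a unit vector orthogonal to $\nu(s_j)$, and $q\ge2$,
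$$\sum_{j\le k}h_j^2f(s_j)^2\le\beta\int_0^b\big((q-1)f'^2+\omega^2f^2\big)\le\beta(q-1)\zeta.\tag{13}$$

**Step 3: the lower spectral bound gives a recursion.** Fix $0<\alpha'<\alpha$ and put $\sigma_j=\alpha'/h_j^2$. By (3), the matrix $\tilde K_j=K_j-\operatorname{diag}(\sigma_1,\dots,\sigma_j)$ is positive definite for each $j\le k$. Let $S_j$ have rows $s_ia_i^\top$ for $i\le j$, and put
$$E_0=0,\qquad E_j=S_j^\top\tilde K_j^{-1}S_j,\qquad P_j=s_jI-E_{j-1}.$$
Above the diagonal, the last column of $\tilde K_j$ is $S_{j-1}a_j$. The last Schur complement of $\tilde K_j$ is therefore $a_j^\top P_ja_j-\sigma_j$, and it is positive. Block inversion gives
$$s_jI-E_j=P_j-\frac{P_ja_ja_j^\top P_j}{a_j^\top P_ja_j-\sigma_j}.\tag{14}$$
This is Kalman's recursion with a negative observation variance.

**Step 4: counting the steps.** Let $\tau=\kappa^{1/6}$ and $\Lambda=\operatorname{diag}(1,\dots,1,1/\tau)$. On $[s_1,b]$, define
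$$F=\kappa^{1/4}f^{-1}\Lambda O^\top,\qquad R_j(s)=F(s)(sI-E_j)F(s)^\top.$$
We follow the potential $\Phi$ from $R_0(s_1)$ to $R_k(s_k)$. At time $s_j$ we jump from $R_{j-1}$ to $R_j$, and on $[s_j,s_{j+1}]$ we move continuously along $R_j$.

*Jumps.* Put $v_j=F(s_j)^{-\top}a_j$. The last coordinate of $O(s_j)^\top a_j$ is zero, so $\|v_j\|^2=\kappa^{-1/2}f(s_j)^2$. By (14), the $j$-th jump has the form in Lemma A.2(a), with $v=v_j$ and $\sigma=\sigma_j$. Using (13), the total decrease of $\Phi$ at the jumps is at least
$$4k-\frac1{\alpha'\sqrt\kappa}\sum_{j\le k}h_j^2f(s_j)^2\ \ge\ 4k-\frac{\beta}{\alpha'\sqrt\kappa}(q-1)\zeta.\tag{15}$$

*Between jumps.* We have $\|F\|_F^2=\sqrt\kappa\,(q-1+\tau^{-2})f^{-2}$ and
$$\Omega=F'F^{-1}=-\frac{f'}fI+\Lambda O'^\top O\Lambda^{-1}.$$
For each $i<q$, the second term has entry $-\tau\omega_i$ in position $(i,q)$ and entry $\omega_i/\tau$ in position $(q,i)$. Its other entries are zero. Hence
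$$\|\Omega+\Omega^\top\|_*\le2q|f'|/f+2\tau\omega.$$
By Cauchy–Schwarz and (10), both $\int_{s_1}^b|f'|/f$ and $\int_{s_1}^b\omega$ are at most $\zeta$. By Lemma A.2(b), the total increase of $\Phi$ between jumps is at most
$$\big(\sqrt\kappa\,(q-1+\tau^{-2})+2q+2\tau\big)\zeta=\big((q-1)\sqrt\kappa+2q+3\kappa^{1/6}\big)\zeta.\tag{16}$$

Since $|\Phi|\le2q$, the right side of (15) exceeds (16) by at most $4q$. Letting $\alpha'\uparrow\alpha$ proves (9).

Finally, the asymptotic formula follows from the two bounds, because $1/\theta\ge\frac12\sqrt{\kappa-1}$, $q+1\le3(q-1)$, and $\zeta\ge\operatorname{arcosh}\sqrt2$ when $\varepsilon\le1/2$. ∎
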